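# Coverage of link failure states by $K$-sets in hop-limited robust FSO network dimensioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Links of FSO (Free Space Optics) networks lose a part of their capacity in bad weather. Such networks can be dimensioned for a $K$-set, that is, for all states with at most $K$ degraded links, in the hope that most other states will be covered too. We prove a guarantee of this kind. Consider a network with $V$ nodes, $E$ undirected or full-duplex links, and arbitrary capacities and demands, in which a degraded link keeps at least a fraction $\theta>0$ of its capacity. Suppose that every state of the $K$-set can be routed on paths of at most $L$ links. Let the links be degraded independently with probability $p$. Then, with a capacity margin $1+\varepsilon$ and unrestricted rerouting, all demands are carried except with probability at most $Ep(\kappa p)^K$. The factor $\kappa$ is polylogarithmic in $V$ for fixed $L,\varepsilon,\theta$. Thus a logarithmic $K$ protects against $E/\mathrm{polylog}\,V$ simultaneous random degradations. The proof also gives a cut generation algorithm that protects the whole $K$-set, with unrestricted rerouting and continuous capacities, at $1+\varepsilon$ times the hop-limited optimal cost. For fixed $L,\varepsilon,\theta$ and polynomially bounded cost ratios, the algorithm is fixed-parameter tractable in $K$. No polylogarithmic $\kappa$ exists without the hop limit, without the margin, or for directed links.

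**Keywords:** resilient networks, free space optics, partial link failures, robust optimization, probabilistic guarantees, multicommodity flows.

## 1. Introduction

This paper concerns communication networks exposed to multiple partial link failures. In an FSO network, fog, rain and snow force the affected links to use slower modulation, and many links can be affected at once. Nace et al. [1] proposed to dimension such a network for a $K$-set under Global Rerouting, where the traffic is routed anew in every state. They solved the resulting problem P($K$) by cut generation and tested the solutions on a year of weather records. Small values of $K$ performed well, and they expressed the expectation that such solutions would also cover states missing from the records [1, Section 7.2.3].

Two questions arise. First, why should protection against $K$ degradations help when far more than $K$ links are degraded? Second, can a $K$-set be protected at nearly optimal cost without searching through its roughly $E^K$ states?

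For the first question, the immediate guarantee is the probability that the state belongs to the $K$-set. With failure probability $p$ per link, this requires $K$ to be at least about $pE$. Bertsimas and Sim [2] give a stronger guarantee for a single linear constraint with independent symmetric perturbations. Under Global Rerouting, however, exponentially many metric inequalities must hold together. The scenario approach [3] gives guarantees for solutions computed from sampled states, and says nothing about a $K$-set solution.

The closest result in spirit is due to Karger [4]. For small $p$, a graph with edge connectivity $c$ becomes disconnected with probability $O(V^2p^c)$, so the exponent of the network size does not grow with $c$. His proof counts small cuts. Cuts determine multicommodity feasibility only up to a logarithmic factor, while partial failures change capacities by at most a constant factor. Counting cuts is therefore not enough here.

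For the second question, P($K$) with continuous capacities is a linear program of polynomial size for each fixed $K$; see [5] for a single demand and total failures. For variable $K$, hardness of the feasibility test is discussed in [1]. Related interdiction and robust design problems are hard to approximate [6, 7]. Tractable conservative models are known [8, 9], but they come without a general $1+\varepsilon$ guarantee.

The contribution of this work is an answer to both questions when the states of the $K$-set are routed with a bounded number of hops. Topology, node degrees, capacities and demands are arbitrary. Theorem 1 shows that a small family of test states certifies the whole $K$-set up to a margin $1+\varepsilon$. It also replaces the union bound $(Ep)^{K+1}$ on the probability of an uncovered state by $Ep(\kappa p)^K$, with $\kappa$ polylogarithmic. Theorem 2 turns this into an algorithm whose running time has no factor of the form $E^{\Omega(K)}$. We know of no earlier result of either kind for multicommodity rerouting.

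The main step is a way to combine the routings of many small states into one routing of their union. It uses Räcke's decomposition tree [10, 11, 12] to carry residual traffic, much as in Sherman's flow algorithm [13]. A random cut-off in the construction is a form of the shifting technique [14]. A later reduction to a bounded range of dual lengths resembles weight bucketing for matchings [15].

The paper is organized as follows. Section 2 specifies the problem and states the main theorem, which is proved in Sections 3 and 4. Section 5 presents the algorithm. Section 6 treats long routes with short detours and examines the assumptions. Section 7 concludes.

## 2. Problem specification

### 2.1. Notation

The network is a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $V\ge4$ nodes and $E$ links. We treat two link models together. An undirected link has one *channel*, shared by both directions. A bi-directed (full-duplex) link has one channel for each direction. Every channel of link $e$ has nominal capacity $y_e\ge0$. We write $y(X)=\sum_{e\in X}y_e$, and $\delta(S)$ for the set of links with exactly one end in $S\subseteq\mathcal V$.

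Each demand $d\in\mathcal D$ has two distinct end nodes and a volume $h(d)>0$. A *routing* splits every $h(d)$ among elementary paths from the origin of $d$ to its destination. If all channel loads are at most nominal, then the total load of link $e$ is at most $2y_e$ in either model.

A *state* is the set $F\subseteq\mathcal E$ of degraded links; $F=\emptyset$ is the nominal state. Link $e$ has a failure ratio $\beta(e)\in[0,1-\theta]$, where $0<\theta\le1$. Its capacity in state $F$ is
$$y^F_e=(1-\beta(e))y_e\ \text{ if } e\in F,\qquad y^F_e=y_e\ \text{ otherwise.}$$
For a given $y$ we use three notions.

- State $F$ is *$L$-routable* if some routing on paths of at most $L$ links has channel loads at most $y^F$.
- State $F$ is *$\varepsilon$-covered* if some routing, on paths of any length, has channel loads at most $(1+\varepsilon)y^F$. Equivalently, the unchanged network carries the fraction $1/(1+\varepsilon)$ of every demand.
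- Vector $y$ is *$(K,L)$-robust* if every state with at most $K$ links is $L$-routable.

### 2.2. Problem formulation and the main result

Let $\xi(e)>0$ be the unit capacity cost of link $e$.

**Problem P$_L(K)$** (hop-limited dimensioning for a $K$-set):
$$C_L(K)=\min\Big\{\sum_{e\in\mathcal E}\xi(e)y_e:\ y\ge0 \text{ is }(K,L)\text{-robust}\Big\}.$$

This is the link-path formulation of [1] with continuous capacities and all paths of at most $L$ links allowed. Without the hop limit we call it P($K$).

**Theorem 1:** Let $K,L\ge1$ be integers and $0<\varepsilon\le1$. There is a number
$$\kappa=\kappa(V,L,\varepsilon,\theta)\le\Big(\frac{L\log V}{\varepsilon\theta}\Big)^{O(L/(\varepsilon\theta))}\tag{1}$$
with the following property. For every undirected or bi-directed network and every $y\ge0$ there is a family $\mathcal A$ of at most $2E(\kappa K)^{K-1}$ *test states*. Each has at most $K$ links, and $\mathcal A$ does not depend on the demands. If the nominal state and all test states are $L$-routable, then:

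(a) every state with at most $K$ links is $\varepsilon$-covered;

(b) if $F$ is a random state with $\Pr[B\subseteq F]\le p^{K+1}$ for every set $B$ of $K+1$ links, then
$$\Pr[F\text{ is not }\varepsilon\text{-covered}]\le Ep\,(\kappa p)^K.\tag{2}$$

In particular, (2) holds for every $(K,L)$-robust vector, whether modular or continuous. Substitution in (2) gives the following rule for choosing $K$.

**Corollary:** Let $y$ be $(K,L)$-robust, let $0<\psi<1$, and let the links be degraded independently, each with probability at most $p$. The state is $\varepsilon$-covered with probability at least $1-\psi$ in each of the following cases:

- $p\le1/(2\kappa)$ and $K\ge\log_2(E/\psi)$;
- $p\le\kappa^{-2}$ and $K\ge2\log(E/\psi)/\log(1/p)$.

For $\psi\le1/E$ the second budget has the right order. Indeed, if every link is degraded with probability $p$, a network that fails with probability at most $\psi$ must survive every state of $k$ links with $p^k>\psi$.

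## 3. Combining the routings of different states

In Sections 3 and 4 the vector $y$ is fixed and the nominal state is $L$-routable. Links of zero capacity carry no flow, and we delete them.

### 3.1. An auxiliary tree

We use the following published result.

**Tree decomposition theorem** [10, 11, 12]**:** For every connected graph with positive capacities $y$ there is a rooted tree of height $O(\log V)$, whose leaves are the nodes of the graph, with the following property. Identify each tree edge with the set $S$ of leaves below it. Suppose that a set of demands, routed along the tree, loads each tree edge $S$ with at most $y(\delta(S))$ in total. Then these demands can be routed in the graph with total load at most $\alpha y_e$ on each link, where $\alpha=O(\log^4V)$. For integer capacities the tree can be computed in time polynomial in $V$ and the largest capacity.

Scaling the capacities and rounding them within a factor 2 at most doubles $\alpha$. Hence, for general capacities, time polynomial in the input size and $\max y_e/\min y_e$ suffices.

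If $\mathcal G$ is disconnected, we take one tree for each component. We may assume that $\delta(S)\ne\emptyset$ for all tree edges $S$. A link belongs to $\delta(S)$ exactly when $S$ lies on the tree path between its ends. So each link belongs to at most $\nu=O(\log V)$ of these cuts. We take $\alpha$ and $\nu$ to be positive integers depending only on $V$.

Let $\mathcal G^+$ be the union of $\mathcal G$ and the tree, joined at the leaves. The *resources* of $\mathcal G^+$ are the channels and the tree edges. We shall first route in $\mathcal G^+$ and then move the tree traffic back to $\mathcal G$.

The parameters of the proof are
$$\tau=\frac{\varepsilon\theta}{5},\qquad \eta=\frac{\tau}{8\alpha},\qquad q=\Big\lceil\frac{2L}{\tau}\Big\rceil,\qquad r=q+2L,\qquad \gamma=L+\frac4\eta,\qquad \Lambda=4L^2\nu,$$
$$W=2\gamma\eta^{-2r}(\nu+1)^{2r+1},\qquad R=\big\lceil\exp\big((2+\ln\Lambda)(1+1/\tau)\big)\big\rceil,\qquad \sigma=\frac\tau R,\qquad \kappa=\frac{2W}{\sigma}.$$
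This $\kappa$ satisfies (1). For a state $F$ define capacities $c^F$ on the resources by
$$c^F=y^F_e+\tau y_e\ \text{ on each channel of link } e,\qquad c^F=4\eta\,y(\delta(S))\ \text{ on tree edge } S.\tag{3}$$
The *overload* of a resource is the positive part of its load minus its capacity.

### 3.2. Zones and interactions

For a set of links $A$, put $X_0=A$ and, for $j=1,\dots,r$,
$$X_j=X_{j-1}\cup\bigcup\big\{\delta(S):\ S\text{ a tree edge},\ y(\delta(S)\cap X_{j-1})\ge\eta\,y(\delta(S))\big\}.\tag{4}$$
The set $X_r$ is the *zone* of $A$. The *level* of a link with respect to $A$ is the least $j$ for which it belongs to $X_j$. Links outside the zone have infinite level.

We bound zones by a linear operator. For functions $u,v$ on $\mathcal E$, let $\langle u,v\rangle=\sum_e y_eu(e)v(e)$ and
$$(\Phi u)(g)=u(g)+\sum_{S:\,g\in\delta(S)}\frac{1}{y(\delta(S))}\sum_{e\in\delta(S)}y_eu(e),$$
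where $S$ ranges over tree edges. For indicator functions of link sets,
$$\langle\mathbf 1_X,\Phi\mathbf 1_{X'}\rangle=y(X\cap X')+\sum_S\frac{y(\delta(S)\cap X)\,y(\delta(S)\cap X')}{y(\delta(S))}.\tag{5}$$
Thus $\Phi$ is self-adjoint. It has non-negative coefficients, and $\Phi\mathbf 1_{\mathcal E}\le(\nu+1)\mathbf 1_{\mathcal E}$. By (4) we have $\mathbf 1_{X_j}\le\eta^{-1}\Phi\mathbf 1_{X_{j-1}}$, and so
$$\mathbf 1_{X_r}\le\eta^{-r}\Phi^r\mathbf 1_A.\tag{6}$$

Define the *interaction* of two sets of links by
$$w(A,B)=2\gamma\eta^{-2r}\langle\mathbf 1_A,\Phi^{2r+1}\mathbf 1_B\rangle .$$
It is symmetric, non-negative, and additive over disjoint sets in each argument. We write $w(A,g)$ for $w(A,\{g\})$. The bound on $\Phi\mathbf 1_{\mathcal E}$ gives
$$w(A,\mathcal E)\le W\,y(A).\tag{7}$$

### 3.3. Superposition

Routings of different states may all rely on the same spare capacity. We therefore keep only the part of each routing that lies near its own degraded links, and reconnect the pieces through the tree. The remaining conflicts are bounded by the pairwise interactions.

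**Proposition 1:** Let $A_1,\dots,A_m$ be disjoint $L$-routable states with union $F$. There is a routing in $\mathcal G^+$, on paths of at most $\Lambda$ edges, whose total overload with respect to $c^F$ is at most $\sum_{i<k}w(A_i,A_k)$.

*Proof.* Fix routings $x^0,x^1,\dots,x^m$ showing that $\emptyset,A_1,\dots,A_m$ are $L$-routable. Let $X^i_j$ be the sets (4) for $A_i$, and let $X^i=X^i_r$. Call the level with respect to $A_i$ the $i$-level. Let $n_g$ be the number of zones containing link $g$, and put $N=\{g:n_g\ge2\}$.

*Construction.* For each demand $d$ we define a random path in $\mathcal G^+$ and split $h(d)$ according to its distribution. For $i=0,\dots,m$, draw a path $P_i$ of demand $d$ with probability proportional to its flow in $x^i$. Draw $z$ uniformly from $\{1,\dots,q\}$. All these choices are independent.

If $P_0$ meets $N$, call the outcome *exceptional* and use $P_0$. Otherwise call it *regular* and proceed as follows.

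For $i\ge1$, let $j_i$ be the least integer $j\ge z$ such that no link of $P_0$ or $P_i$ has $i$-level $j$. The two paths have at most $2L$ links, so
$$1\le z\le j_i\le z+2L\le r.\tag{8}$$
Regard paths as directed unit flows. Let $Z_i$ be the restriction of the signed flow $P_i-P_0$ to the links of $i$-level less than $j_i$. Call $i$ *active* if $P_0$ contains such a link. Each link of $P_0$ lies in at most one zone, so at most $L$ indices are active.

Let $T(Z_i)$ be obtained by moving the flow on each link of $Z_i$ to the tree path between the ends of that link. Then $Z_i-T(Z_i)$ is a circulation. Hence
$$\varphi=P_0+\sum_{i\text{ active}}\big(Z_i-T(Z_i)\big)$$
is an integral unit flow from the origin of $d$ to its destination. On $\mathcal G$, each active $i$ removes the arcs of $P_0$ of $i$-level less than $j_i$ and inserts the arcs of $P_i$ of $i$-level less than $j_i$. No arc is removed twice.

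The support of $\varphi$ has at most $L+L(L+2L\nu)\le\Lambda$ edges. We use an elementary origin–destination path that follows the direction of positive net flow of $\varphi$. It uses a channel only if a retained or an inserted arc uses that channel.

*Channel loads.* Consider the regular traffic on a channel of link $g$.

- If $n_g=0$, then $g\notin F$ and only $P_0$ contributes. The load is at most $y_g$.
- Let $n_g=1$ and $g\in A_i$. The $i$-level of $g$ is $0$, so an arc of $P_0$ on $g$ is always removed. Only $P_i$ contributes, and the load is at most $y_g^{A_i}=y^F_g$.
- Let $n_g=1$, with $g\in X^i$ of $i$-level $k\ge1$. Then $g\notin F$. By (8), an arc of $P_0$ on $g$ is retained only if $z\le k$, and an arc of $P_i$ is inserted only if $z>k-2L$. Since $z$ is independent of the paths, the load is at most
$$y_g\big(\Pr[z\le k]+\Pr[z>k-2L]\big)\le(1+2L/q)\,y_g\le(1+\tau)y_g.$$
- If $n_g\ge2$, only inserted arcs contribute, and the load is at most $n_gy_g$.

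So the regular traffic overloads only channels of links in $N$. The exceptional traffic has volume at most $2y(N)$ and adds at most $2L\,y(N)$ to the sum of all channel loads. The total overload of the channels is therefore at most
$$\sum_{g\in N}(2n_g+2L)y_g\le(L+2)\sum_g n_g(n_g-1)y_g=(L+2)\sum_{i\ne k}y(X^i\cap X^k),\tag{9}$$
where the last sum is over ordered pairs.

*Tree loads.* Fix a tree edge $S$ and put $s=\eta\,y(\delta(S))$. Among the nested sets $\delta(S)\cap X^i_j$, $0\le j<r$, let $Y_i$ be the largest one of capacity less than $s$. If there is none, let $Y_i=\emptyset$. Put $a_i=y(Y_i)<s$. These sets do not depend on the random choices.

The net flow of $T(Z_i)$ on the tree edge $S$ equals the net flow of $Z_i$ out of the node set $S$. There are two cases.

If $y(\delta(S)\cap X^i_{j_i-1})\ge s$, then $\delta(S)\subseteq X^i_{j_i}$ by (4). No link of $P_0$ or $P_i$ has $i$-level $j_i$, so all their links in $\delta(S)$ have $i$-level less than $j_i$. Thus $Z_i$ agrees with the circulation $P_i-P_0$ on $\delta(S)$, and the net flow is zero.

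Otherwise $\delta(S)\cap X^i_{j_i-1}\subseteq Y_i$. The net flow then has absolute value at most $|P_0\cap Y_i|+|P_i\cap Y_i|$.

Take expectations and sum over the demands with weights $h(d)$. Each of $x^0$ and $x^i$ puts total load at most $2a_i$ on $Y_i$, so the load of $S$ is at most $4a$, where $a=\sum_ia_i$. If $a>s$, then
$$\sum_{i\ne k}a_ia_k=\sum_ia_i(a-a_i)\ge a(a-s)\ge s(a-s).$$
The capacity of $S$ is $4s$, so its overload is at most
$$\frac4s\sum_{i\ne k}a_ia_k\le\frac4\eta\sum_{i\ne k}\frac{y(\delta(S)\cap X^i)\,y(\delta(S)\cap X^k)}{y(\delta(S))}.\tag{10}$$

*Summation.* Add (9) and the bounds (10) for all $S$. By (5), (6) and self-adjointness, the total overload is at most
$$\gamma\sum_{i\ne k}\langle\mathbf 1_{X^i},\Phi\mathbf 1_{X^k}\rangle\le\gamma\eta^{-2r}\sum_{i\ne k}\langle\mathbf 1_{A_i},\Phi^{2r+1}\mathbf 1_{A_k}\rangle=\sum_{i<k}w(A_i,A_k).\qquad\square$$

## 4. Coverage of the states outside the test family

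### 4.1. Removing the overload

A small total overload may be concentrated on a few links of small capacity. The next proposition shows that it can be removed if it can be made small on each set of resources separately. The routing may depend on the set.

**Proposition 2:** Let each resource $\rho$ have a capacity $c_\rho\ge0$ and a weight $\omega_\rho\ge0$, and consider routings in $\mathcal G^+$ on paths of at most $\Lambda$ edges. Suppose that for every set $U$ of resources some routing has total overload at most $\sigma\,\omega(U)$ on $U$. Then some routing has load at most $(1+\tau)(c_\rho+\tau\omega_\rho)$ on every resource $\rho$.

*Proof.* For lengths $\ell\ge0$ on the resources, let $\lambda_d(\ell)$ be the length of a shortest allowed path of demand $d$. By linear programming duality (the metric inequalities, cf. [16]), it suffices to prove that
$$\sum_dh(d)\lambda_d(\ell)\le(1+\tau)\sum_\rho(c_\rho+\tau\omega_\rho)\ell_\rho\quad\text{for all }\ell\ge0.\tag{11}$$

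For $t>0$ let $U_t=\{\rho:\ell_\rho\ge t\}$. Put $\ell^t_\rho=\min\{\ell_\rho,Rt\}$ on $U_t$, and $\ell^t_\rho=0$ elsewhere. The routing assumed for $U_t$ gives
$$\sum_dh(d)\lambda_d(\ell^t)\le\sum_\rho c_\rho\ell^t_\rho+Rt\,\sigma\,\omega(U_t)\le\sum_\rho(c_\rho+\tau\omega_\rho)\ell^t_\rho,\tag{12}$$
because $R\sigma=\tau$ and $\ell^t_\rho\ge t$ on $U_t$.

We integrate (12) with respect to $dt/t$. On the right-hand side,
$$\int_0^\infty\ell^t_\rho\,\frac{dt}t=(1+\ln R)\,\ell_\rho .$$
For the left-hand side, let $\lambda=\lambda_d(\ell)>0$ and $\lambda/R\le t\le\lambda/\Lambda$. An allowed path containing a resource with $\ell_\rho>Rt$ has $\ell^t$-length at least $Rt\ge\lambda$. Any other allowed path loses at most $\Lambda t$ when $\ell$ is replaced by $\ell^t$. Hence $\lambda_d(\ell^t)\ge\lambda-\Lambda t$ in this range, and
$$\int_0^\infty\lambda_d(\ell^t)\,\frac{dt}t\ge I\lambda,\qquad I=\ln R-\ln\Lambda-1.$$
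By the choice of $R$ we have $I\ge(2+\ln\Lambda)/\tau$. Therefore $1+\ln R=I+2+\ln\Lambda\le(1+\tau)I$, and (11) follows. $\square$

### 4.2. Test states

Let $\mathcal A$ be the smallest family that contains all single-link states and is closed under the rule
$$A\in\mathcal A,\quad |A|<K,\quad g\notin A,\quad w(A,g)>\frac{\sigma\,y(A)}{2K}\quad\Longrightarrow\quad A\cup\{g\}\in\mathcal A.\tag{13}$$
By (7), at most $2KW/\sigma=\kappa K$ links can be added to a given $A$. Hence
$$|\mathcal A|\le E\sum_{k=0}^{K-1}(\kappa K)^k\le2E(\kappa K)^{K-1}.$$
The family is defined without reference to the demands.

Call a non-empty set of links $H$ a *core* if
$$w(A,H\setminus A)>\sigma\,y(A)\quad\text{for every }A\in\mathcal A\text{ with }A\subseteq H.$$

**Proposition 3:** If all test states are $L$-routable, then every state $F$ that contains no core is $\varepsilon$-covered.

*Proof.* We apply Proposition 2 with $c=c^F$. The weight $\omega$ is $y_e$ on each channel of link $e$, and $0$ on the tree edges.

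Given a set $U$ of resources, let $F'$ consist of the links of $F$ that have a channel in $U$. Then $y(F')\le\omega(U)$, and $c^{F'}$ agrees with $c^F$ on $U$.

No subset of $F'$ is a core. We can therefore remove test states from $F'$ one at a time, obtaining a partition $F'=A_1\cup\dots\cup A_m$ with
$$w(A_i,A_{i+1}\cup\dots\cup A_m)\le\sigma\,y(A_i),\qquad i=1,\dots,m.$$
By Proposition 1, some routing has total overload at most $\sigma\,y(F')\le\sigma\,\omega(U)$ with respect to $c^{F'}$. This verifies the assumption of Proposition 2.

We obtain one routing in $\mathcal G^+$ in which each channel of link $e$ has load at most
$$(1+\tau)(y^F_e+2\tau y_e)\le y^F_e+4\tau y_e,$$
and each tree edge $S$ has load at most $8\eta\,y(\delta(S))$.

Each maximal tree segment of a path in this routing joins two nodes of $\mathcal G$. Treat these segments as demands. By the tree decomposition theorem they can be routed in $\mathcal G$ with additional load at most $8\eta\alpha y_e=\tau y_e$. After removing loops, we have a routing in $\mathcal G$ with channel loads at most
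$$y^F_e+5\tau y_e=y^F_e+\varepsilon\theta y_e\le(1+\varepsilon)y^F_e.\qquad\square$$

### 4.3. Proof of Theorem 1

It remains to show that cores are large and unlikely to be degraded.

For each non-empty set $B$ of at most $K$ links, fix an inclusion-maximal test state $A(B)\subseteq B$. By maximality, rule (13) adds no link of $B\setminus A(B)$ to $A(B)$. Hence
$$w\big(A(B),B\setminus A(B)\big)\le\tfrac12\sigma\,y(A(B)).\tag{14}$$
For $g\notin B$ define
$$\pi(B,g)=\frac{2\,w(A(B),g)}{\sigma\,y(A(B))}.$$
By (7), $\sum_{g\notin B}\pi(B,g)\le\kappa$. If $B$ is contained in a core $H$, subtracting (14) from the core inequality for $A(B)$ gives
$$\sum_{g\in H\setminus B}\pi(B,g)>1.\tag{15}$$

In particular $B\ne H$, so every core has more than $K$ links. Together with Proposition 3 this proves (a).

For (b), give each sequence $(e_0,\dots,e_K)$ of distinct links the weight
$$\mu(e_0,\dots,e_K)=\prod_{k=1}^K\pi\big(\{e_0,\dots,e_{k-1}\},e_k\big).$$
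Summing successively over $e_K,\dots,e_0$ shows that all sequences together have weight at most $E\kappa^K$. The same summation, using (15), shows that the sequences contained in a core have total weight at least $1$.

By Proposition 3, a state that is not $\varepsilon$-covered contains a core. Consequently
$$\Pr[F\text{ is not }\varepsilon\text{-covered}]\le\sum_{(e_0,\dots,e_K)}\mu(e_0,\dots,e_K)\Pr[e_0,\dots,e_K\in F]\le E\kappa^Kp^{K+1}.\qquad\square$$

## 5. Solving the dimensioning problem by cut generation

The algorithm of [1] searches the $K$-set for a violated inequality by solving a mixed-integer program. Theorem 1 allows this search to be replaced by linear programs for the test states of the current capacity vector.

**Algorithm 1:** feasibility test for a vector $y$

**Step 0:** Compute the tree, the interactions $w$, and the family $\mathcal A$ defined by (13).

**Step 1:** For each $F\in\mathcal A\cup\{\emptyset\}$, minimize the total overload of $y^F$ over routings on paths of at most $L$ links.

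**Step 2:** If some minimum is positive, return the Benders inequality given by a basic optimal dual solution. Otherwise accept $y$.

Step 1 is a linear program of polynomial size, written in node-arc form on $\min\{L,V\}+1$ layers of copies of $\mathcal V$. Its dual polyhedron does not depend on $y$. So the returned inequality has encoding length polynomial in that of the instance. It is violated by $y$ and valid for all $(K,L)$-robust vectors.

**Theorem 2:** Suppose that every demand has a path of at most $L$ links, and let $0<\varepsilon\le1$. Let $\kappa$ be as in Theorem 1 for accuracy $\varepsilon/7$. One can compute a continuous capacity vector that is feasible for P($K$) and costs at most $(1+\varepsilon)C_L(K)$. The running time is $(\kappa K)^K$ times a polynomial in the input size, $L$, $1/(\varepsilon\theta)$ and $\max\xi/\min\xi$. For a random state as in Theorem 1(b), the computed vector carries all demands with probability at least $1-Ep(\kappa p)^K$.

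*Proof.* Put $\varepsilon'=\varepsilon/7$, $\bar h=\sum_dh(d)$ and $Z_0=\frac12\bar h\min\xi$. Every unit of traffic uses a link, so $C_L(K)\ge Z_0$.

Reducing capacities to at most $\bar h/\theta$ preserves robustness. Raising them to at least $\varepsilon'Z_0/\sum_e\xi(e)$ costs at most $\varepsilon'Z_0$. Thus the box
$$\frac{\varepsilon'Z_0}{\sum_g\xi(g)}\le y_e\le\frac{\bar h}\theta,\qquad e\in\mathcal E,$$
contains a $(K,L)$-robust vector of cost at most $(1+\varepsilon')C_L(K)$. Inside the box, capacity ratios are polynomially bounded in the stated parameters, so the tree can be computed in the required time. The interactions are entries of a matrix power, and $|\mathcal A|\le2E(\kappa K)^{K-1}$.

For $Z=Z_0(1+\varepsilon')^j$, $j=0,1,\dots$, consider the polytope of $(K,L)$-robust vectors in the box with cost at most $Z$. Apply the ellipsoid method [17] to it. At each query, first check the box and the cost bound, and then call Algorithm 1. Stop as soon as a vector is accepted.

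Until that happens, all answers are correct separating inequalities. So after polynomially many calls we either obtain an accepted vector of cost at most $Z$ or learn that the polytope is empty. An accepted vector $y$ is therefore found for some $Z\le(1+\varepsilon')^2C_L(K)$. Since $C_L(K)\le\bar h\sum_e\xi(e)/\theta$, only polynomially many values of $Z$ are tried.

Output $(1+\varepsilon')y$. Its cost is at most $(1+\varepsilon')^3C_L(K)\le(1+\varepsilon)C_L(K)$. Feasibility for P($K$) and the probability bound follow from Theorem 1. $\square$

Since $(\ln V)^k\le k!\,V$ for every integer $k\ge0$, the factor $(\kappa K)^K$ is at most $f(K,L,\varepsilon,\theta)\,V$ for some function $f$. The degree of the polynomial in the running time is thus independent of $K$. For fixed $L,\varepsilon,\theta$ and polynomially bounded cost ratios, such as the unit costs of [1], the algorithm is polynomial for $K=O(\log V/\log\log V)$. This includes the budget in the second case of the Corollary when $\psi\ge V^{-O(1)}$.

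The cost is compared with the hop-limited optimum, while the output may need longer paths. If P($K$) has an optimal solution that respects the hop limit, Theorem 2 gives a $(1+\varepsilon)$-approximation of P($K$) itself.

## 6. Modifications and limits

### 6.1. Long routes with short detours

Only the changes of routes need to be short. Say that $y$ is *$K$-robust with $L$-detours* if there is a nominal routing within $y$, on paths of any length, with the following property. For every state $A$ with $|A|\le K$, loads at most $y^A$ can be obtained by splitting the nominal path flows and applying detours to each part. A detour replaces a subpath of at most $L$ links by another path of at most $L$ links with the same ends. The subpaths replaced in one part are link-disjoint, and loads are counted with multiplicity.

**Proposition 4:** Bound (2) holds for every vector that is $K$-robust with $L$-detours, with $\kappa=\kappa(V,bL,\varepsilon/2,\theta)$ and $b=\lceil5L/(\varepsilon\theta)\rceil$.

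*Proof.* Take a nominal path with flow $x$. For each $j=1,\dots,b$, cut it at the nodes whose position is congruent to $j$ modulo $b$. Make each piece a new demand of volume $x/b$. By concatenation, any routing of the new demands yields a routing of the original ones with no larger loads.

In state $A$, apply each detour whenever the replaced subpath lies within one piece. The resulting routes have at most $bL$ links. A given detour is omitted for at most a fraction $L/b\le\varepsilon\theta/5$ of the values of $j$. Hence the loads are at most $y^A+\varepsilon\theta y/5\le(1+\varepsilon/5)y^A$.

So $(1+\varepsilon/5)y$ is $(K,bL)$-robust for the new demands. Apply Theorem 1 with accuracy $\varepsilon/2$, and note that $(1+\varepsilon/5)(1+\varepsilon/2)\le1+\varepsilon$. $\square$

### 6.2. Necessity of the assumptions

Let $\beta(e)=1-\theta$ for all links. Fix $\varepsilon$ and $\theta$ with $\chi=1-(1+\varepsilon)\theta>0$; otherwise the margin alone covers every state. Links are degraded independently with probability $p$.

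**Proposition 5:** Suppose that (2) holds for all $(K,L)$-robust vectors, with a factor $\kappa$ that does not depend on $K$ or $p$. Then, along an infinite sequence of networks:

(i) $\kappa=\Omega(\log V/\log\log V)$, already for $L=2$;

(ii) $\kappa=\Omega(L)=\Omega(\sqrt V)$, if $L$ may grow with $V$;

(iii) $\kappa=\Omega(\sqrt V)$ for $L=2$, if coverage is required without a margin;

(iv) $\kappa=\Omega(\sqrt V)$ for $L=3$, if links are directed.

*Proof.* In each example below, $\log E=o(K)$ and the state is uncovered with probability tending to $1$. Then (2) forces $\kappa p\ge(2E)^{-1/K}=1-o(1)$. We describe (i)–(iii) for undirected links. For bi-directed links, take every demand in both directions.

(i) Let $g\to\infty$, $K=g^2$ and $Q=gK$. By the theorem of Erdős and Sachs [18], there is a $Q$-regular graph of girth greater than $g$ with $n\le4Q^g$ nodes. Give each of its $m=nQ/2$ links capacity $1$ and a unit demand between its ends. Join every node to a new hub by a link of capacity $K/\theta$. The demands of degraded links can be sent through the hub, so the network is $(K,2)$-robust.

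Suppose that $f$ of the $m$ original links are degraded. Give them length $1$, the other original links length $1/g$, and the hub links length $1/2$. By the girth condition, every original link is a shortest path between its ends. So $\varepsilon$-coverage requires
$$f+\frac{m-f}g\le(1+\varepsilon)\Big(\theta f+\frac{m-f}g+\frac{nK}{2\theta}\Big).$$
Since $nK/2=m/g$, this implies $f\le cm/g$, where $c=(\varepsilon+(1+\varepsilon)/\theta)/\chi$. For $p=2c/g$, that event has probability tending to $0$. Finally, $\log E=O(g\log g)=o(K)$ and $g=\Omega(\log V/\log\log V)$.

(ii) Join two nodes by $n$ internally disjoint paths, each of $L$ unit-capacity links, and put a demand $n-K$ between them. This network is $(K,L)$-robust. Take $K=L\to\infty$, $n=cK$ and $p=c/L$, where $c$ is an integer with
$$(1+\varepsilon)\big(\theta+2\exp(-c)\big)<1-1/c.$$
With probability tending to $1$, at most $2\exp(-c)n$ paths contain no degraded link. The total capacity of the paths, including the margin, is then less than $n-K$.

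(iii) Use the same network with $L=2$, $n=K^2$ and $p=c/K$, where $c>1/(1-\theta)$. With probability tending to $1$, at least $cK$ paths are degraded. The remaining capacity is then less than $n-K$.

(iv) Take $K^2$ disjoint arcs $(u_i,v_i)$, each of capacity $1$ and with a unit demand. Add nodes $a,a'$ and arcs $(u_i,a)$, $(a,a')$, $(a',v_i)$ of capacity $K/\theta$. The network is $(K,3)$-robust. If $f$ of the arcs $(u_i,v_i)$ are degraded, then arc $(a,a')$ must carry at least $\chi f$. So $\varepsilon$-coverage requires $\chi f\le(1+\varepsilon)K/\theta$. For $p=c/K$ with a large constant $c$, this fails with probability tending to $1$. $\square$

## 7. Concluding remarks and future work

For partial failures of undirected or full-duplex links, protecting a $K$-set with short routes or short detours also protects most states with far more than $K$ random degradations. This holds with a small capacity margin and failure probabilities up to an inverse polylogarithm of the network size. By Proposition 5, that range cannot be extended to constant probabilities.

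The results are asymptotic. Our value of $\kappa$ is far too large to explain the figures reported in [1] for 12-node networks. The assumption in Theorem 1(b) allows dependence between links, but it excludes weather that degrades a large region with appreciable probability. Three questions remain open.

- Bound (1) is exponential in $L$, while Proposition 5(ii) is linear. A polynomial dependence would cover all networks with polylogarithmic route lengths.
- We have not removed the hop limit from Theorem 2. Proposition 5(ii) does not exclude a fixed-parameter approximation scheme for P($K$) in general.
- Total failures are not covered, because the construction may leave a small load on a degraded link.
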